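\documentclass[10pt]{amsart}

\usepackage[letterpaper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Loss}{\mathcal L_S}
\newcommand{\Risk}{\mathcal R_\mu}
\newcommand{\tm}{t_{\rm mem}}

\title{On the Width of the Grokking Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

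\begin{document}

\begin{abstract}
We determine, up to a constant factor, how abruptly a model trained by
gradient flow on the cross-entropy loss can generalize after fitting a
sample from its evaluation law. Let $\tm$ be the memorization time.
Suppose that the evaluation margins are still on their initial plateau
at time $T$ and that the population risk is small at time $T+w$. When
the features are fixed, we prove that $w^2\geq\tm(T-\tm)$, outside an
event whose probability is controlled by the tolerances alone. No
hypothesis is made on the kernel, the law, or the sample size. For an
evolving kernel whose Jacobian varies at rate $\kappa$ in parameter
space, the lower bound for $w^2$ is of order
$\min\{\tm,1/(\kappa^2T)\}\min\{T,1/\kappa\}$. We construct learning
problems attaining this order for every $\kappa$ and every large ratio
$T/\tm$. Feature evolution therefore affects the least possible width
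through two successive thresholds. Finally, we obtain a sum rule for
the widths of repeated transitions with fixed features, together with
a converse. The largest possible number of transitions between times
$T$ and $2T$ is of order $(T/\tm)^{1/3}$.
\end{abstract}

\maketitle
\tableofcontents

\section{The width problem}
\label{sec:introduction}

A model is said to \emph{grok} when its evaluation performance improves
long after its training data have been fitted~\cite{power}. Three times
describe such a trajectory, namely the memorization time $\tm$, the
time $T$ at which the improvement begins, and its duration $w$.

Building on the dissipation and transfer operators of Litman and
Guo~\cite{litman}, Amir~\cite[Section~12]{amir} constructs gradient
flows with a constant kernel for which $T$ tends to infinity while
accuracy passes from zero to one in a time tending to zero. In that
construction the evaluation inputs are disjoint from the training
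inputs, and the population risk hardly changes while the accuracy
rises. He asks for estimates of the width in more general problems,
especially for evolving kernels, and for the effect of feature
evolution on it~\cite[Section~18.1]{amir}. We take up these questions
for the cross-entropy loss, when the sample is drawn from the
evaluation law and the transition carries the risk from a plateau to a
small value.

\begin{problem}[Width problem]
Let a model fit an independent sample from its evaluation law at time
$\tm$ and begin to generalize at a later time $T$.
\begin{enumerate}[label=(\roman*)]
\item How short can the transition be if the features are fixed?
\item By how much can a given amount of feature evolution shorten it?
\item How often can generalization be gained and lost with fixed
features?
\end{enumerate}
\end{problem}

The answer to the first question is a geometric mean law,
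\begin{equation}
\label{eq:mean}
    w\geq\sqrt{\tm\,(T-\tm)}.
\end{equation}
This inequality contains no norm, eigenvalue, dimension, or sample
size, and it does not depend on the unit of time. To answer the second
question, let $\kappa$ be the rate at which the Jacobian of the model
varies with its parameters, and put
\begin{equation}
\label{eq:wstar}
    w_*(\tau,T,\kappa)^2
    =\min\Bigl\{\tau,\frac1{\kappa^2T}\Bigr\}
     \min\Bigl\{T,\frac1\kappa\Bigr\}
    =\begin{cases}
      \tau T,&\kappa\leq 1/T,\\
      \tau/\kappa,&1/T\leq\kappa\leq(\tau T)^{-1/2},\\
      1/(\kappa^3T),&\kappa\geq(\tau T)^{-1/2},
    \end{cases}
\end{equation}
for $\tau\leq T$. We prove that $w$ is at least a constant multiple of
$w_*(\tm,T,\kappa)$ (Theorem~\ref{thm:width}), and that this order is
attained throughout the three regimes (Theorem~\ref{thm:sharp}). In
particular, logistic regression can remain at chance until time $T$ and
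then generalize in a time of order $\sqrt{\tm T}$. A much shorter
transition gives a lower bound for $\kappa$
(Corollary~\ref{cor:certificate}).

For the third question, we show that successive transitions of a model
with fixed features satisfy
\[
    \sum_i\frac{\tm(T_i-\tm)}{w_i^2}\leq4
\]
(Theorem~\ref{thm:sum}). Conversely, every separated family of intervals
in $[T,2T]$ for which this sum is small is realized by logistic
regression (Theorem~\ref{thm:schedule}).

\section{Preliminaries}
\label{sec:background}

We first place the problem among earlier results on the time scales of
grokking. We then describe the class of models, the measure of feature
evolution, and the notion of transition used in the sequel.

\subsection{Delays and feature evolution}

Delayed generalization with fixed features has been analyzed for linear
estimators~\cite{levi}, for logistic regression near the threshold of
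separability~\cite{beck}, and for ridge regression~\cite{xu}. Gning and
Dohmatob~\cite{gning} obtain a phase diagram in a model with core and
nuisance features. In neural networks, the delay has been attributed to
a passage from lazy to rich training~\cite{kumar}, and Lyu et
al.~\cite{lyu} prove that this passage is sharp for homogeneous networks
with large initialization and small weight decay. As Pracher et
al.~\cite{pracher} point out, fixed and evolving features can produce
the same scaling of the delay. These works concern particular models or
mechanisms. We seek relations among $\tm$, $T$, and $w$ that hold for
all of them within the dynamics described below.

The Lipschitz constant of the Jacobian is a standard measure of the
departure from lazy training~\cite{chizat}, and it is small for wide
networks in the tangent-kernel scaling~\cite{liu}. We use an averaged
form of this constant.

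\subsection{Margins, loss, and curvature}

Let $\mu$ be the law of a labelled example $z=(x,y)$, with
$y\in\{1,\ldots,K\}$. Let $S$ consist of $n\geq1$ independent examples
of law $\mu$, and let $\mu_S$ be its empirical measure. The model
$F(\theta,x)\in\R^K$ is measurable in $x$ and of class $C^2$ in
$\theta\in\R^d$. Its margin vector and the cross-entropy loss are
\[
    m(\theta,z)=\bigl(F_y(\theta,x)-F_{y'}(\theta,x)\bigr)_{y'\ne y},
    \qquad
    \ell(m)=\log\Bigl(1+\sum_{y'\ne y}e^{-m_{y'}}\Bigr).
\]
The function $\ell$ is nonnegative, convex, decreasing in each
coordinate, and $1$-Lipschitz for the maximum norm $|\cdot|_\infty$.
The training loss $\Loss$ and the population risk $\Risk$ are the
integrals of $\ell(m(\theta,\cdot))$ against $\mu_S$ and $\mu$. We
consider the flow
\[
    \dot\theta=-\nabla\Loss(\theta),\qquad\theta(0)=\theta_0,
\]
where $\theta_0$ does not depend on $S$. A random initialization
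independent of $S$ is treated by conditioning. We write
$m_t=m(\theta(t),\cdot)$, $\Loss(t)$, and $\Risk(t)$ for values along
the flow, and put
\[
    L_0=\Loss(0),\qquad
    E(t)=\norm{\dot\theta(t)}^2=-\frac{\dd}{\dd t}\Loss(t),\qquad
    J_0=\nabla_\theta m(\theta_0,\cdot).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:distance}
    \norm{\theta(t)-\theta_0}^2\leq t\int_0^tE\leq L_0t.
\end{equation}
Thus the flow exists for all times, and until time $2T$ it remains in
the closed ball $\mathcal B_T$ of center $\theta_0$ and radius
$\sqrt{2L_0T}$.

\begin{definition}[Feature curvature]
The feature curvature at horizon $T$ is
\[
    \kappa_T=\sup\int
    \bigl|\nabla_\theta^2m(\theta,z)[\zeta,\zeta']\bigr|_\infty\dd\nu(z),
\]
where the supremum is taken over $\theta\in\mathcal B_T$, unit vectors
$\zeta,\zeta'$, and $\nu\in\{\mu,\mu_S\}$. The model has \emph{fixed
features} if it is affine in $\theta$, in which case $\kappa_T=0$.
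\end{definition}

We shall only consider horizons for which $\kappa=\kappa_T$ is finite.
Since $\ell$ is convex and $1$-Lipschitz, the chain rule gives
\begin{equation}
\label{eq:weak}
    \nabla^2\Loss\succeq-\kappa I\quad\text{on }\mathcal B_T.
\end{equation}
Integrating twice along segments, we also obtain, for
$\theta,\theta'\in\mathcal B_T$ and $\nu\in\{\mu,\mu_S\}$,
\begin{equation}
\label{eq:taylor}
    \int\bigl|m(\theta')-m(\theta)-J_0(\theta'-\theta)\bigr|_\infty\dd\nu
    \leq\frac\kappa2
    \bigl(\norm{\theta-\theta_0}+\norm{\theta'-\theta_0}\bigr)
    \norm{\theta'-\theta}.
\end{equation}

\subsection{Plateaus and transitions}

Fix a training tolerance $\eps>0$, a margin allowance $B\geq0$, and a
risk tolerance $\delta>0$ such that
\begin{equation}
\label{eq:eta}
    \eta:=\frac{4(e^B+2)\delta}{\eps}<1.
\end{equation}
The memorization time is $\tm=\inf\{t\geq0:\Loss(t)\leq\eps\}$. For a
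vector $r$, we denote its largest coordinate by $\max r$.

\begin{definition}[Transition]
\label{def:transition}
A time $T$ is a \emph{plateau time} if
\[
    \int\bigl(\max(m_T-m_0)-B\bigr)_+\dd\mu\leq\delta.
\]
An interval $[T,T+w]$, with $w>0$, is a \emph{transition} of width $w$
if $T$ is a plateau time and $\Risk(T+w)\leq\delta$.
\end{definition}

At a plateau time the evaluation margins have gained at most $B$ since
initialization, up to a mean error $\delta$. They may have decreased by
any amount, and nothing is assumed at earlier times. The definition
will be used through the inequality
\begin{equation}
\label{eq:shift}
    \ell(m-r)\leq e^B\ell(m)+(\max r-B)_+.
\end{equation}
It follows from the monotonicity and the Lipschitz property of $\ell$,
together with $\log(1+e^Bx)\leq e^B\log(1+x)$ for $x\geq0$.

\section{Mobility and transfer after memorization}
\label{sec:gates}

Amir factors an evaluation displacement into a training mobility and a
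transfer efficiency, and shows that the training dynamics do not
determine the second factor when the evaluation law is
arbitrary~\cite[Sections~4 and~13]{amir}. We follow the same division
in parameter space. A long delay limits the speed of the parameters.
Under independent sampling, the memorization time limits what a short
parameter displacement can achieve on the population.

\begin{proposition}[Mobility]
\label{prop:mobility}
If $\tm<T\leq t\leq2T$, then
\begin{equation}
\label{eq:speed}
    E(t)\leq\eps\Bigl(\frac1{T-\tm}+2\kappa_T\Bigr).
\end{equation}
If the features are fixed, then $E$ is nonincreasing, and for
$0\leq s<t$ one has
\begin{equation}
\label{eq:secant}
    \Bigl\lVert\frac{\theta(t)-\theta(s)}{t-s}-\dot\theta(s)\Bigr\rVert^2
    \leq E(s)-E(t).
\end{equation}
\end{proposition}

\begin{proof}
One has $\int_{\tm}^\infty E\leq\eps$. By \eqref{eq:weak},
$\dot E=-2\nabla^2\Loss[\dot\theta,\dot\theta]\leq2\kappa_TE$ on
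$[0,2T]$. Hence $E(t)\leq E(s)+2\kappa_T\eps$ for $s\in[\tm,T]$, and
averaging over $s$ gives \eqref{eq:speed}.

If the features are fixed, $\Loss$ is convex and $\dot E\leq0$. Let
$\bar v$ and $\bar E$ be the averages of $\dot\theta$ and $E$ over
$[s,t]$. The tangent inequality for $\Loss$ at $\theta(s)$, evaluated at
$\theta(t)$, reads $\ip{\dot\theta(s)}{\bar v}\geq\bar E$. Since
$\norm{\bar v}^2\leq\bar E$, it follows that
\[
    \norm{\bar v-\dot\theta(s)}^2\leq E(s)-\bar E\leq E(s)-E(t).
    \qedhere
\]
\end{proof}

We next introduce the distance at which the linearized model can solve
the population problem. Put
\begin{equation}
\label{eq:radius}
    R=\inf\Bigl\{\norm\Delta:
    \int\ell(m_0+J_0\Delta)\dd\mu\leq(e^B+2)\delta\Bigr\},
\end{equation}
with $\inf\varnothing=+\infty$. This number does not depend on the
sample.

\begin{proposition}[Transfer]
\label{prop:transfer}
There is an event $\Omega_0$ of probability at least $1-\eta$ on which,
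for every finite $T\geq\tm$,
\[
    R^2\geq\eps\min\Bigl\{\tm,\frac1{4\kappa_T}\Bigr\}.
\]
\end{proposition}

\begin{proof}
We may suppose that $R$ is finite. The set in \eqref{eq:radius} is
closed by Fatou's lemma, so that it contains a vector $\Delta_*$ of
norm $R$. Let $\Omega_0$ be the event
\[
    \int\ell(m_0+J_0\Delta_*)\dd\mu_S\leq\frac\eps4.
\]
As $\Delta_*$ is deterministic, Markov's inequality gives
$\Pr(\Omega_0)\geq1-\eta$.

Write $\kappa=\kappa_T$ and $\theta_*=\theta_0+\Delta_*$. Suppose that
on $\Omega_0$ one has $R^2<\eps\tm$ and $\kappa R^2<\eps/4$. Then
$\tm>0$, so that $L_0>\eps$ and $\theta_*\in\mathcal B_T$. By
\eqref{eq:taylor}, $\Loss(\theta_*)\leq\eps/4+\kappa R^2/2$. For
$t\leq\tm$, it follows from \eqref{eq:weak} that
\[
    \frac{\dd}{\dd t}\frac12\norm{\theta-\theta_*}^2
    =\ip{\nabla\Loss(\theta)}{\theta_*-\theta}
    \leq\Loss(\theta_*)-\eps+\frac\kappa2\norm{\theta-\theta_*}^2.
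\]
The right-hand side is less than $-\eps/2$ whenever
$\norm{\theta-\theta_*}\leq R$. This condition holds at time zero and
therefore persists until $\tm$. Integration gives
$0\leq R^2-\eps\tm$, a contradiction.
\end{proof}

\begin{remark}
The displacement of the parameters during a transition depends on the
sample, but it will be used only to bound the deterministic number $R$.
For this reason no uniform law of large numbers is needed, and the
result applies when the model interpolates its data.
\end{remark}

\section{The width of a transition}
\label{sec:width}

We combine the two estimates. The displacement made during a transition
would also have solved the population problem had it been made at
initialization, unless the features have changed too much in the
meantime. In either case it cannot be short.

\begin{theorem}[Least width]
\label{thm:width}
The following holds on the event $\Omega_0$, whose probability is at
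least $1-\eta$. Let $[T,T+w]$ be any transition with $T>\tm$.
\begin{enumerate}[label=(\roman*)]
\item If the features are fixed, then $w^2\geq\tm(T-\tm)$.
\item For an arbitrary model, if $T\geq2\tm$, then
\[
    w\geq c_*\,w_*(\tm,T,\kappa_T),
    \qquad c_*=\frac{\delta}{\sqrt{8\eps L_0}}.
\]
\end{enumerate}
More generally, if $\Lambda\geq1$, both assertions hold with
$\Lambda w$ in place of $w$ for any interval $[T,T+w]$ with $T>\tm$
such that
\begin{equation}
\label{eq:increment}
    \int\ell\bigl(m_0+\Lambda(m_{T+w}-m_T)\bigr)\dd\mu\leq(e^B+1)\delta.
\end{equation}
\end{theorem}

\begin{proof}
Taking $m=m_{T+w}$ and $r=m_T-m_0$ in \eqref{eq:shift}, we see that a
transition satisfies \eqref{eq:increment} with $\Lambda=1$. It is
therefore enough to prove the last assertion. We may suppose that
$\tm>0$. Then $L_0>\eps$, and \eqref{eq:eta} gives $c_*<1/4$. Since both
lower bounds for the width are at most $T$, we may also suppose that
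$w\leq T$.

Put $\kappa=\kappa_T$ and $\Delta=\Lambda(\theta(T+w)-\theta(T))$. By
\eqref{eq:taylor} and \eqref{eq:increment},
\[
    \int\ell(m_0+J_0\Delta)\dd\mu
    \leq(e^B+1)\delta+\kappa\sqrt{2L_0T}\,\norm\Delta.
\]
Either the last term exceeds $\delta$, or $\norm\Delta\geq R$ by
\eqref{eq:radius}. Propositions~\ref{prop:transfer}
and~\ref{prop:mobility} therefore give
\begin{equation}
\label{eq:two-sided}
    \min\Bigl\{\eps\tm,\frac{\eps}{4\kappa},
    \frac{\delta^2}{2L_0\kappa^2T}\Bigr\}
    \leq\norm\Delta^2
    \leq(\Lambda w)^2\eps\Bigl(\frac1{T-\tm}+2\kappa\Bigr).
\end{equation}
For $\kappa=0$, this is (i).

The minimum of $\tm$ and $1/(\kappa^2T)$ is at most their geometric
mean, and hence at most $1/\kappa$. The left-hand side of
\eqref{eq:two-sided} is thus at least
$4c_*^2\eps\min\{\tm,1/(\kappa^2T)\}$. If $T\geq2\tm$, the right-hand
side is at most $4(\Lambda w)^2\eps/\min\{T,1/\kappa\}$. This proves
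(ii).
\end{proof}

\begin{corollary}[Necessary feature evolution]
\label{cor:certificate}
On $\Omega_0$, a transition with $T\geq2\tm$ and $w<c_*\sqrt{\tm T}$
can occur only if
\[
    \kappa_T\geq\min\Bigl\{\frac{c_*^2\tm}{w^2},
    \Bigl(\frac{c_*^2}{w^2T}\Bigr)^{1/3}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The hypothesis excludes the first regime in \eqref{eq:wstar}. The other
two give the two terms of the minimum.
\end{proof}

The general form of the theorem also limits the speed at which the
margins can move together, without any plateau hypothesis.

\begin{corollary}[Simultaneous growth of margins]
Let $0<\gamma_0\leq1$. Suppose that, $\mu$-almost everywhere, all
coordinates of $m_0$ are at least $-B$ and all coordinates of
$m_{T+w}-m_T$ are at least $\gamma_0$. On $\Omega_0$, if $T>2\tm$, then
\[
    w\geq\frac{c_*\gamma_0}{B+1+\log_+(K/\delta)}\,w_*(\tm,T,\kappa_T).
\]
\end{corollary}

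\begin{proof}
For $\Lambda=(B+1+\log_+(K/\delta))/\gamma_0$, the integrand in
\eqref{eq:increment} is at most $Ke^{B-\Lambda\gamma_0}\leq\delta$.
\end{proof}

Some dependence on the size of the margin change is to be expected.
Margins which are all nearly zero can change sign together in an
arbitrarily short time, as they do in \cite[Section~12]{amir}.

\begin{remark}[Two-layer networks]
Consider the binary score
$k^{-1/2}\sum_{j=1}^ka_j\phi(\ip{\theta_j}{x})$, where the signs $a_j$
are fixed, $\norm x\leq1$, and $|\phi''|\leq1$. By the Cauchy--Schwarz
inequality, $\kappa_T\leq k^{-1/2}$ for every $T$. Thus
Theorem~\ref{thm:width}(ii) gives
\[
    w^2\geq c_*^2\min\{\tm,k/T\}\min\{T,\sqrt k\}
\]
for every such law $\mu$, however far the neurons move.
\end{remark}

\begin{remark}[Weight decay]
Suppose that the features are fixed, that $\theta_0=0$, and that
$\frac\lambda2\norm\theta^2$ is added to the objective, with $\tm$ still
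defined by $\Loss$. In the proof of Proposition~\ref{prop:transfer}, the
derivative of $\frac12\norm{\theta-\theta_*}^2$ is now at most
$-3\eps/4+\lambda R^2/2$. Hence $R^2\geq\eps\min\{\tm,1/(2\lambda)\}$.
The squared speed satisfies $\dot E\leq-2\lambda E$ and
$\int_0^\infty E\leq L_0$, so that $E(T)\,T(1+\lambda T)\leq L_0$. Since
a transition satisfies $R^2\leq w^2E(T)$, we obtain on $\Omega_0$, for
$T\geq\tm$,
\[
    w^2\geq\frac{\eps}{2L_0}\,\tm T,
\]
uniformly in $\lambda$.
\end{remark}

\section{Repeated transitions}
\label{sec:sum}

The geometric mean law alone would allow about $\sqrt{T/\tm}$
transitions in $[T,2T]$. We show that there are far fewer. To return to
the plateau, the trajectory must change direction, and by
\eqref{eq:secant} each change of direction permanently lowers its
speed.

\begin{theorem}[Sum rule]
\label{thm:sum}
Suppose that the features are fixed. On $\Omega_0$, every family of
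transitions $[T_i,T_i+w_i]$, $1\leq i\leq N$, with $\tm\leq T_1$ and
$T_i+w_i\leq T_{i+1}$ satisfies
\begin{equation}
\label{eq:sum}
    \sum_{i=1}^N\frac{\tm(T_i-\tm)}{w_i^2}\leq4.
\end{equation}
If these transitions lie in $[T,2T]$, where $T\geq2\tm>0$, then
$N\leq2(T/\tm)^{1/3}$.
\end{theorem}

\begin{proof}
Put $E_i=E(T_i)$ and $E_{N+1}=0$. For $i<N$, let
$\lambda_i=w_i/(T_{i+1}-T_i)\in(0,1]$ and
\[
    \Delta_i=\theta(T_i+w_i)-(1-\lambda_i)\theta(T_i)
             -\lambda_i\theta(T_{i+1}).
\]
Since the model is affine, $m_0+J_0\Delta_i=m_{T_i+w_i}-r_i$, where
\[
    r_i=(1-\lambda_i)(m_{T_i}-m_0)+\lambda_i(m_{T_{i+1}}-m_0).
\]
Both $T_i$ and $T_{i+1}$ are plateau times, and
$r\mapsto(\max r-B)_+$ is convex. It follows from \eqref{eq:shift} and
\eqref{eq:radius} that $\norm{\Delta_i}\geq R$.

On the other hand, $\Delta_i/w_i$ is the difference between the
averages of $\dot\theta$ over $[T_i,T_i+w_i]$ and over $[T_i,T_{i+1}]$.
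By \eqref{eq:secant}, each average is within $\sqrt{E_i-E_{i+1}}$ of
$\dot\theta(T_i)$. Therefore
\[
    R^2\leq4w_i^2(E_i-E_{i+1}).
\]
This also holds for $i=N$, because
$R\leq\norm{\theta(T_N+w_N)-\theta(T_N)}\leq w_N\sqrt{E_N}$. With
$T_0=\tm$, summation by parts and the monotonicity of $E$ give
\[
    \sum_{i=1}^N(T_i-\tm)(E_i-E_{i+1})
    =\sum_{i=1}^NE_i(T_i-T_{i-1})
    \leq\int_{\tm}^{T_N}E\leq\eps.
\]
Together with $R^2\geq\eps\tm$, this proves \eqref{eq:sum}.

For the last assertion, one has $T_i-\tm\geq T/2$ and
$\sum_iw_i\leq T$. Hence $\sum_iw_i^{-2}\geq N^3/T^2$ by convexity, and
\eqref{eq:sum} gives $N^3\leq8T/\tm$.
\end{proof}

\section{Extremal learning problems}
\label{sec:extremal}

We show that the preceding bounds are optimal. We first construct a
population which is memorized on a prescribed time scale $\tau$, with
almost no effect on the evaluation margins. We then add examples of
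small total mass which move these margins at prescribed times.

Throughout this section, $\eps\leq1/4$ and $B\geq1$. The letters $C$ and
$c$ denote positive constants depending only on $\eps$ and $\delta$. We
put
\[
    \gamma=2+\log\frac4\delta,\qquad
    a=\frac{\delta}{4(\gamma+3)},\qquad
    \psi(m)=-\ell'(m)=\frac1{1+e^m}.
\]
The problems are binary, so that margins are scalars. We specify only
the margins. Any margin function $m(\theta,x)$ arises with balanced and
noiseless labels if one appends a fair sign $y$ to the input, takes $y$
as the label, and uses the score $y\,m(\theta,x)$.

\subsection{Memorization without transfer}

The model has two shared parameters $\vartheta=(u,q)$ and private
parameters $\xi_{ji}$, all initially zero. For the sample size $n$, the
law $\mu$ is carried by two kinds of examples.

The \emph{control examples} are finite in number, do not depend on $n$,
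and have total mass at most $a$. Their margins are smooth functions of
$\vartheta$. We denote their contribution to the risk by
$\Phi(\vartheta)$.

The \emph{ordinary examples} are the pairs $(j,i)$, with
$j\in\{1,2,3\}$ and $1\leq i\leq n^3$. The pair $(j,i)$ has mass
$\pi_j/n^3$, where $\pi_3=a$ and the common value $\pi_1=\pi_2$ makes
the total mass equal to one. Its margin is
\begin{equation}
\label{eq:ordinary}
    c_j+s_j\,\sigma(q)u+A(q)\sqrt{nk_j}\,\xi_{ji}.
\end{equation}
Here $\sigma\geq0$ and $A\geq1$ are smooth functions to be chosen, and
\[
    (c_1,c_2,c_3)=(1,-1,0),\qquad
    (s_1,s_2,s_3)=(1,1,-1),\qquad
    k_1=k_2=\frac1\tau,\qquad k_3=\frac{a}{2\pi_1\tau}.
\]
The third type is included so that
\begin{equation}
\label{eq:balance}
    \sum_js_j\frac{\pi_j}{k_j}=0.
\end{equation}

Put $\psi_j=\psi(c_j+s_j\sigma u+Ag_j)$, and consider the
\emph{reduced system}
\begin{equation}
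\label{eq:reduced}
\begin{aligned}
    \dot g_j&=k_jA\psi_j,\\
    \dot u&=-\partial_u\Phi+\dot P,
    &\qquad\dot P&=\sigma\sum_js_j\pi_j\psi_j,\\
    \dot q&=-\partial_q\Phi+H,
    &\qquad H&=\sum_j\pi_j\psi_j\,(A'g_j+s_j\sigma'u),
\end{aligned}
\end{equation}
where all variables, including $P$, start at zero. In the coordinates
$u$, $q$, and $\sqrt{\pi_j/k_j}\,g_j$, this is the gradient flow of the
reduced loss $\Phi+\sum_j\pi_j\ell(c_j+s_j\sigma u+Ag_j)$. In
particular, it satisfies \eqref{eq:distance}.

\begin{lemma}[Sampling]
\label{lem:sampling}
As $n\to\infty$, the shared parameters and the training loss converge
in probability, uniformly on bounded time intervals, to those of the
reduced system. The population risk and the integral in
Definition~\ref{def:transition} converge in the same sense. Their
limits are obtained by giving every ordinary example of type $j$ the
margin $c_j+s_j\sigma(q)u$, which is its actual margin outside a set of
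mass at most $n^{-2}$.
\end{lemma}

\begin{proof}
With probability at least $1-1/n$, no ordinary example is drawn twice.
The private parameter of an example which is not drawn remains zero.
For an example of type $j$ which is drawn once, $\sqrt{nk_j}\,\xi_{ji}$
satisfies the equation for $g_j$. The flow is thus described by
\eqref{eq:reduced}, with the masses of the three types and of the
control examples replaced by their empirical frequencies. The first
assertion follows from the law of large numbers and the continuous
dependence of solutions on these coefficients. The sampled ordinary
examples have total mass at most $n^{-2}$ and bounded margins, which
gives the remaining assertions.
\end{proof}

It will therefore suffice to verify the conditions on the loss, the
risk, and the margins in the reduced system, with strict inequalities.

\begin{lemma}[Cancellation]
\label{lem:cancel}
Suppose that, along the reduced trajectory on $[0,t]$, one has $A=1$,
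$\sigma$ is constant, and $|\sigma u|\leq\gamma+1$. Then
\[
    |g_j(t)-\log(1+t/\tau)|\leq C,\qquad
    |P(t)|+\int_{t/6}^t|\dot P|\leq C\sigma\tau.
\]
If moreover $|\sigma u|\leq1/2$ and $\Phi\leq\eps/2$ on $[0,t]$, and
$t/\tau$ exceeds a constant, then $\tau/2\leq\tm\leq C\tau$ with
probability tending to one.
\end{lemma}

\begin{proof}
Since $g_j\geq0$, the quantity
\[
    \frac{\dd}{\dd t}e^{g_j}
    =\frac{k_j}{e^{-g_j}+e^{c_j+s_j\sigma u}}
\]
lies between $c/\tau$ and $C/\tau$. This gives the estimate for $g_j$.
One has $P=\sigma\sum_js_j\pi_jg_j/k_j$, and the logarithmic terms
cancel by \eqref{eq:balance}. Moreover,
$|\dot P|\leq C\sigma\tau\sum_j\dot g_j$ and $g_j(t)-g_j(t/6)\leq C$.
This proves the estimate for $P$.

Under the additional hypotheses, the training margin of type $2$ is
nonpositive until time $\tau/2$, so that the reduced loss is at least
$\pi_2\log2>1/4$. At a time $s\leq t$, the reduced loss is at most
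$\eps/2+C/(1+s/\tau)$. The last assertion follows from
Lemma~\ref{lem:sampling}.
\end{proof}

We record two consequences of the choice of constants. When
$|\sigma u|\leq1/2$, type $1$ is classified correctly and type $2$
incorrectly, so that the limiting accuracy is within $a$ of $1/2$. When
$|\sigma u-\gamma|\leq1$, the limiting risk is at most
\begin{equation}
\label{eq:final-risk}
    \ell(\gamma-2)+a(\gamma+2)+\Phi\leq\frac\delta2-a+\Phi.
\end{equation}

\subsection{A transition of least width}

\begin{theorem}[Optimality in the three regimes]
\label{thm:sharp}
Let $\tau>0$, $\kappa\geq0$, and $T\geq C\tau$. There exist
$T'\in[T,CT]$, $w\leq Cw_*(\tau,T,\kappa)$, and binary learning problems
indexed by the sample size $n$, such that the following assertions hold
with probability tending to one.
\begin{enumerate}[label=(\roman*)]
\item One has $L_0\leq1$, $\tau/2\leq\tm\leq C\tau$, and
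$\kappa_{T'}\leq C\kappa$. The features are fixed if $\kappa\leq1/T$.
\item Throughout $[0,T']$, the evaluation accuracy is within $\delta$ of
$1/2$ and the population risk is at most $2$.
\item The interval $[T',T'+w]$ is a transition.
\end{enumerate}
\end{theorem}

In the construction, the parameter $q$ advances slowly for a time of
order $T$. A control example then becomes active and forces $u$ to
advance with it. Curvature is used first to accelerate $q$ and, in the
third regime, also to strengthen the feature attached to $u$.

\begin{proof}
Fix a smooth nondecreasing function $\chi$ equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
    v=\max\{T^{-1/2},\kappa^{1/2}\},\qquad Z=\kappa\sqrt{\tau T}.
\]
If $Z\leq1$, take $A=1$ and $\sigma=\bar\sigma=b/\sqrt\tau$, where
$b\in(0,1)$ is a small constant. If $Z>1$, take
\[
    \bar\sigma=\kappa\sqrt T,\qquad
    A(q)=1+Z\chi\Bigl(\frac{4q}{\sqrt T}-1\Bigr),\qquad
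    \sigma(q)=\bar\sigma\,\chi\Bigl(\frac{2q}{\sqrt T}-1\Bigr).
\]
In both cases,
\begin{equation}
\label{eq:scales}
    \frac1{v\bar\sigma}\leq\frac{w_*(\tau,T,\kappa)}b,
    \qquad
    \frac{v^2}{\bar\sigma^2}\leq\frac1{b^2}\sqrt{\frac\tau T}.
\end{equation}
Once $b$ is fixed, we may thus suppose that
$\gamma/\bar\sigma\leq1/(2v)$.

There are two control examples, each of mass $a/2$. Their margins are
$h(q)$ and $M\rho$, where $M$ is a large number chosen last, $h(0)=0$,
and
\[
    h'(q)=T^{-1/2}+(v-T^{-1/2})\chi\bigl(v(q-\sqrt T)\bigr),
    \qquad
    \rho=\sqrt T+\frac2v+u-q.
\]
With $f=\frac a2M\psi(M\rho)\geq0$, the reduced system gives
\[
    \dot u=f+\dot P,\qquad
    \dot q=\frac a2h'(q)\psi(h(q))-f+H.
\]
Its initial loss is less than one, so that $|q(t)|\leq\sqrt t$. Put
$\omega=a\psi(4)/4$ and $\bar T=5T/\omega$. Let $t_1$ be the minimum of
$\bar T$ and the first time at which $\bar\sigma|u|=\gamma$. The
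estimates below are made on $[0,t_1]$.

\smallskip
\noindent\textit{1. The ordinary examples.}
We claim that
\begin{equation}
\label{eq:small}
    \bar\sigma|P|\leq\frac14,\qquad
    H\geq-\frac{\omega}{2\sqrt T},\qquad
    H=0\ \text{ when }q\geq\sqrt T.
\end{equation}
If $Z\leq1$, then $H=0$, and Lemma~\ref{lem:cancel} gives
$\bar\sigma|P|\leq Cb^2$. It suffices to take $b$ small.

Suppose that $Z>1$. Until time $T/16$, one has $q\leq\sqrt T/4$, and
hence $A=1$ and $\sigma=0$. By Lemma~\ref{lem:cancel} and the
monotonicity of $g_j$, one has $e^{-g_j}\leq x:=C\tau/T$ from that time
on. The functions $\sigma$ and $\sigma'$ vanish unless
$q\geq\sqrt T/2$. In that case $t\geq T/4$ and $A=1+Z$, so that
$\psi_j\leq e^{\gamma+1}x^{1+Z}$. Since $\bar\sigma^2=Z^2/\tau$, we
obtain
\[
    \bar\sigma|P|\leq\bar\sigma^2\bar Te^{\gamma+1}x^{1+Z}
    \leq CZ^2x^Z\leq Cx,
\]
provided that $x\leq e^{-2}$. Moreover, $A'g_j\geq0$ and
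$|\sigma'u|\leq C/\sqrt T$, which gives $H\geq-Cx/\sqrt T$. Both $A'$
and $\sigma'$ vanish for $q\geq\sqrt T$. Thus \eqref{eq:small} holds
when $T/\tau$ is large.

\smallskip
\noindent\textit{2. The control examples.}
The difference $\dot\rho-2f$ is bounded independently of $M$, and
$f=aM/4$ when $\rho=0$. For large $M$, it follows that $\rho\geq0$.
Consequently $q\leq\sqrt T+3/v$ and $h(q)\leq4$, so that the first term
of $\dot q$ is at least $2\omega h'(q)$.

When $\rho\geq M^{-1/2}$, one has $f\leq f_M:=Me^{-\sqrt M}$. We take
$M$ so large that
\[
    M^{-1/2}<\frac1{\bar\sigma},\qquad
    f_M\leq\frac{\omega}{2\sqrt T},\qquad
    \bar\sigma\bar Tf_M<\frac14.
\]
Put $q_0=\sqrt T+1/v\leq2\sqrt T$. If $q\leq q_0$, then
$\rho\geq1/(2v)>M^{-1/2}$, and therefore $\dot q\geq\omega/\sqrt T$.
Thus $q$ is nonnegative, spends a time at most $2T/\omega$ below $q_0$,
and does not return there. For $q\geq q_0$, one has $h'=v$ and
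\begin{equation}
\label{eq:advance}
    \frac{\dd}{\dd t}(u+q-P)\geq2\omega v.
\end{equation}
In this region $u+q-P$ is confined to an interval of length $4/v$, so
that the time spent there is at most $2/(\omega v^2)\leq2T/\omega$.
Hence $t_1<\bar T$. Since $u=P+\int f\geq-1/(4\bar\sigma)$, we conclude
that $\bar\sigma u(t_1)=\gamma$.

\smallskip
\noindent\textit{3. The width.}
Let $T'$ be the first time at which $\bar\sigma u=1/2$, and put
$w=t_1-T'$. By \eqref{eq:small} and the choice of $M$, there is a time
$t'\leq T'$ at which $\rho<M^{-1/2}$. Then $q(t')>q_0>\sqrt T$, so that
$T'\geq t'\geq T$, and \eqref{eq:advance} holds on $[t',t_1]$. The
identity
\[
    u+q-P=\sqrt T+\frac2v+2u-\rho-P
\]
shows that $u+q-P$ increases by at most $(2\gamma+2)/\bar\sigma$ on
this interval. By \eqref{eq:scales},
\[
    w\leq t_1-t'\leq\frac{\gamma+1}{\omega v\bar\sigma}
    \leq Cw_*(\tau,T,\kappa).
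\]

\smallskip
\noindent\textit{4. The loss and the risk.}
Both control margins are nonnegative, so that $\Phi\leq a$ on
$[0,t_1]$. On $[0,T']$ one has $|\sigma u|\leq1/2$. This proves (ii),
and Lemma~\ref{lem:cancel}, applied on $[0,T/16]$, gives the bounds for
$\tm$. At time $T'$, the ordinary evaluation margins have gained at most
$1/2<B$. The first control margin has gained at most $4$, and the
second has decreased, since $u<q$. The integral in
Definition~\ref{def:transition} is thus at most $2a<\delta$. At time
$t_1$ one has $\sigma u=\gamma$, and the risk is at most $\delta/2$ by
\eqref{eq:final-risk}. This proves (iii).

\smallskip
\noindent\textit{5. The curvature.}
One has $|h''|\leq C\kappa$, and $h$ is linear if $\kappa\leq1/T$. When
$Z\leq1$, and in particular when $\kappa\leq1/T$, there is no other
nonlinear term. When $Z>1$, one has
\[
    |\sigma'|+\sqrt{k_j}\,|A'|\leq C\kappa,\qquad
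    |\sigma''|+\sqrt{k_j}\,|A''|\leq\frac{C\kappa}{\sqrt T}.
\]
Each ordinary example has mass at most $1/n$ under $\mu$, and also under
$\mu_S$ if none is drawn twice. By the Cauchy--Schwarz inequality, the
integral of $\sqrt n\,|\zeta_{ji}|$ against either measure is then at
most $\norm\zeta$, for every parameter vector $\zeta$. The ball
$\mathcal B_{T'}$ has radius at most $C\sqrt T$. Differentiating
\eqref{eq:ordinary} twice, we obtain $\kappa_{T'}\leq C\kappa$.
\end{proof}

\subsection{Prescribed families of transitions}

\begin{theorem}[Converse of the sum rule]
\label{thm:schedule}
Let $\tau>0$, and let the times $T_i$ and the widths $w_i>0$,
$1\leq i\leq N$, satisfy
\[
    T\leq T_1,\qquad T_i+2w_i\leq T_{i+1},\qquad T_N+w_N\leq2T,\qquad
    \sum_{i=1}^N\frac{\tau T}{w_i^2}\leq c.
\]
There are binary learning problems with fixed features, indexed by $n$,
for which the following holds with probability tending to one. One has
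$\tau/2\leq\tm\leq C\tau$, and every $[T_i,T_i+w_i]$ is a transition.
The accuracy is within $\delta$ of $1/2$ on $[0,T_1]$ and at every
$T_i$, and the risk is at most $\delta$ on $[T_N+w_N,3T]$.
\end{theorem}

\begin{proof}
Take $A=1$ and $\sigma=b/\sqrt\tau$, with $b$ a small constant. We first
construct a polygonal gradient trajectory of a sum of hinge functions.

Let $t_1<\cdots<t_{2N}$ be the endpoints of the given intervals. Let
$u^*$ be the continuous function which equals $0$ at each $T_i$ and
$\gamma/\sigma$ at each $T_i+w_i$, is affine between consecutive
endpoints, and is constant before $t_1$ and after $t_{2N}$. Denote by
$\alpha_l$ its slope just after $t_l$, with $\alpha_0=0$, and put
\[
    d_l=|\alpha_{l-1}-\alpha_l|=|\alpha_{l-1}|+|\alpha_l|,
    \qquad \beta^2=\sum_{l=1}^{2N}d_l^2.
\]
Each descent lasts at least as long as the preceding ascent, and each
$t_l$ is an endpoint of an ascent. Hence
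\begin{equation}
\label{eq:slopes}
    \beta^2\leq\frac{8\gamma^2}{\sigma^2}\sum_iw_i^{-2},
    \qquad\frac1{\sigma T}\leq d_l\leq\beta.
\end{equation}
Since every nonconstant segment covers the whole range of $u^*$, one
also has
\begin{equation}
\label{eq:chord}
    |u^*(t)-u^*(t_l)|\leq d_l|t-t_l|\qquad(t\geq0).
\end{equation}

Define $\beta_0=3\beta$ and $\beta_l=\beta_{l-1}-2d_l^2/\beta$, so that
$\beta_{2N}=\beta$. Let $q^*$ be the continuous function with
$q^*(0)=0$ whose slope is $\beta_0$ before $t_1$ and changes to
$\beta_l$ at $t_l$. Put $\vartheta^*=(u^*,q^*)$,
$v_l=(\alpha_l,\beta_l)$, and
\[
    \varphi_0(\vartheta)=3\beta(10\beta T-q),\qquad
    \varphi_l(\vartheta)=\ip{v_{l-1}-v_l}{\vartheta-\vartheta^*(t_l)}
    \quad(1\leq l\leq2N).
\]
On $[0,3T]$ one has
$3\beta^2T\leq\varphi_0(\vartheta^*)\leq30\beta^2T$. The slope of $q^*$
lies in $[\beta,3\beta]$, so that \eqref{eq:chord} gives
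\begin{equation}
\label{eq:sign}
    d_l^2\leq\frac{\varphi_l(\vartheta^*(t))}{t-t_l}\leq7d_l^2
    \qquad(t\ne t_l).
\end{equation}
Thus $\varphi_l$ becomes positive exactly at $t_l$. On the segment
following $t_l$, the negative gradient of $\sum_k(\varphi_k)_+$ along
$\vartheta^*$ is therefore
$v_0-\sum_{k=1}^l(v_{k-1}-v_k)=v_l=\dot\vartheta^*$.

Take $2N+1$ control examples of mass $p$, with the affine margins
$-\varphi_l/p$. Then $\Phi=\sum_lp\,\ell(-\varphi_l/p)$ is smooth and
convex, and $\nabla\Phi=\sum_l\psi(-\var\phantom{}\!\varphi_l/p)\nabla\varphi_l$.
By \eqref{eq:sign} and dominated convergence,
\begin{equation}
\label{eq:residual}
    \int_0^{3T}\norm{\dot\vartheta^*+\nabla\Phi(\vartheta^*)}\dd t=o(1)
    \qquad(p\to0).
\end{equation}

We compare $\vartheta^*$ with the reduced trajectory, which satisfies
$\dot\vartheta=-\nabla\Phi(\vartheta)+(\dot P,0)$. We work on the
largest initial subinterval of $[0,3T]$ on which
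$|\sigma u|\leq\gamma+1$. There Lemma~\ref{lem:cancel} gives
$\sigma|P|\leq Cb^2\leq1/4$.

For $t\leq T/2$, put $\tilde\vartheta=\vartheta^*+(P,0)$. By
\eqref{eq:slopes} and \eqref{eq:sign}, one has
$\varphi_l(\tilde\vartheta)\leq-d_l^2T/4$ for $l\geq1$, while
$\varphi_0(\tilde\vartheta)\geq3\beta^2T$. The monotonicity of
$\nabla\Phi$ now gives, almost everywhere,
\[
    \frac{\dd}{\dd t}\norm{\vartheta-\tilde\vartheta}
    \leq\norm{v_0+\nabla\Phi(\tilde\vartheta)}=o(1),
\]
uniformly for $t\leq T/2$. For $t\geq T/2$, it gives
\[
    \frac{\dd}{\dd t}\norm{\vartheta-\vartheta^*}
    \leq|\dot P|+\norm{\dot\vartheta^*+\nabla\Phi(\vartheta^*)}.
\]
Integrating, and using \eqref{eq:residual} and Lemma~\ref{lem:cancel},
we obtain
\begin{equation}
\label{eq:tracking}
    \sigma\norm{\vartheta-\vartheta^*}\leq Cb^2+o(1)\leq\frac14,
\end{equation}
if first $b$ and then $p$ are small enough. In particular, the
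subinterval is the whole of $[0,3T]$.

It remains to estimate the control margins. One has
$\norm{\nabla\varphi_0}=3\beta$ and $\norm{\nabla\varphi_l}\leq3d_l$. By
\eqref{eq:slopes}, \eqref{eq:sign}, and \eqref{eq:tracking}, the
integral of the absolute margin over the control examples satisfies
\[
    \sum_l|\varphi_l(\vartheta(t))|\leq C\beta^2T
    \leq C\sum_i\frac{\tau T}{w_i^2}\leq\frac\delta8
    \qquad(t\leq3T),
\]
provided that $c$ is small. Hence $\Phi\leq\delta/8+a$, and the control
examples contribute at most $\delta/4$ to the integral in
Definition~\ref{def:transition}. By \eqref{eq:tracking}, every time at
which $u^*=0$ is a plateau time with accuracy within $a$ of $1/2$. By
\eqref{eq:final-risk}, the risk is at most $5\delta/8$ whenever
$\sigma u^*=\gamma$. Finally, the hypotheses imply $T/\tau\geq1/c$, so
that Lemma~\ref{lem:cancel} gives the bounds for $\tm$.
\end{proof}

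\begin{corollary}[Number of transitions]
For every sufficiently large ratio $T/\tau$, there are problems with
fixed features having, with probability tending to one, a memorization
time of order $\tau$ and at least $c(T/\tau)^{1/3}$ disjoint transitions
in $[T,2T]$. The exponent in Theorem~\ref{thm:sum} is therefore optimal.
\end{corollary}

\begin{proof}
Take $T_i=T+(i-1)T/N$ and $w_i=T/(2N)$. The sum in
Theorem~\ref{thm:schedule} is then $4N^3\tau/T$.
\end{proof}

\section{Conclusion}

For the cross-entropy loss under independent sampling, the least width
of a transition has the order $w_*(\tm,T,\kappa)$. Its two factors have
different origins. The delay bounds the speed of the parameters, and
the memorization time bounds from below the distance they must travel.
Curvature below $1/T$ affects neither. Above $1/T$, it allows the
parameters to accelerate after the plateau. Above $(\tm T)^{-1/2}$, it
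also allows the model to acquire features stronger than those available
at initialization.

The analytic tools are classical. The decrease of the speed along
convex gradient flows is treated by Brezis~\cite{brezis}, and estimates
of the type \eqref{eq:secant} underlie the regularity and error bounds
of \cite{savare,nochetto}. Comparison with a predictor in the tangent
space at initialization is used by Ji and Telgarsky~\cite{ji} to bound
training times. Memorization through features specific to individual
examples appears in \cite{sagawa}, and hinge terms are used to program
gradient descent in \cite{chatziafratis}. What is added here is the use
of a late transition to bound the earlier memorization time, together
with the resulting laws and their converses.

\subsection{Further questions}

The laws and the initial outputs in Section~\ref{sec:extremal} are
designed to be extremal. They show that the general bounds cannot be
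improved, but not that a standard network attains them on a given task.
It is also open whether the bound for two-layer networks is optimal
within that architecture.

The proofs use the dissipation identity of gradient flow. They do not
cover momentum, adaptive preconditioning, or stochastic updates, and
weight decay has been treated only for fixed features and zero
initialization. A corresponding law for these dynamics would be needed
before Corollary~\ref{cor:certificate} could be applied to the usual
grokking experiments.

\begin{thebibliography}{99}

\bibitem{amir}
M.~Amir, \emph{On grokking and the dynamics of generalization},
arXiv:2611.33825, 2026.

\bibitem{beck}
A.~Beck, N.~Levi, and Y.~Bar-Sinai,
\emph{Grokking at the edge of linear separability},
International Conference on Machine Learning, 2025.

\bibitem{brezis}
H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de
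contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{chatziafratis}
V.~Chatziafratis, T.~Roughgarden, and J.~R.~Wang,
\emph{On the computational power of online gradient descent},
Conference on Learning Theory, 2019.

\bibitem{chizat}
L.~Chizat, E.~Oyallon, and F.~Bach,
\emph{On lazy training in differentiable programming},
Advances in Neural Information Processing Systems \textbf{32} (2019).

\bibitem{gning}
B.~M.~Gning and E.~Dohmatob,
\emph{Statistical vignettes on the grokking phenomenon},
arXiv:2610.18811, 2026.

\bibitem{ji}
Z.~Ji and M.~Telgarsky, \emph{Polylogarithmic width suffices for
gradient descent to achieve arbitrarily small test error with shallow
ReLU networks},
International Conference on Learning Representations, 2020.

\bibitem{kumar}
T.~Kumar, B.~Bordelon, S.~J.~Gershman, and C.~Pehlevan,
\emph{Grokking as the transition from lazy to rich training dynamics},
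International Conference on Learning Representations, 2024.

\bibitem{levi}
N.~Levi, A.~Beck, and Y.~Bar-Sinai, \emph{Grokking in linear
estimators: A solvable model that groks without understanding},
International Conference on Learning Representations, 2024.

\bibitem{litman}
E.~Litman and G.~Guo, \emph{A theory of generalization in deep
learning}, arXiv:2605.01172, 2026.

\bibitem{liu}
C.~Liu, L.~Zhu, and M.~Belkin, \emph{On the linearity of large
non-linear models: When and why the tangent kernel is constant},
Advances in Neural Information Processing Systems \textbf{33} (2020).

\bibitem{lyu}
K.~Lyu, J.~Jin, Z.~Li, S.~S.~Du, J.~D.~Lee, and W.~Hu,
\emph{Dichotomy of early and late phase implicit biases can provably
induce grokking},
International Conference on Learning Representations, 2024.

\bibitem{nochetto}
R.~H.~Nochetto, G.~Savar\'e, and C.~Verdi, \emph{A posteriori error
estimates for variable time-step discretizations of nonlinear evolution
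equations}, Communications on Pure and Applied Mathematics
\textbf{53} (2000), 525--589.

\bibitem{power}
A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin, and V.~Misra,
\emph{Grokking: Generalization beyond overfitting on small algorithmic
datasets}, arXiv:2201.02177, 2022.

\bibitem{pracher}
L.~Pracher, P.~de~Jong, O.~Lieshaus, A.~Jeffares, and S.~Rulands,
\emph{A spectral theory of grokking: Weight decay induces feature
learning}, arXiv:2609.26679, 2026.

\bibitem{sagawa}
S.~Sagawa, A.~Raghunathan, P.~W.~Koh, and P.~Liang,
\emph{An investigation of why overparameterization exacerbates spurious
correlations}, International Conference on Machine Learning, 2020.

\bibitem{savare}
G.~Savar\'e, \emph{Weak solutions and maximal regularity for abstract
evolution inequalities}, Advances in Mathematical Sciences and
Applications \textbf{6} (1996), 377--418.

\bibitem{xu}
M.~Xu, G.~Vardi, and I.~Safran, \emph{To grok grokking: Provable
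grokking in ridge regression}, arXiv:2601.19791, 2026.

\end{thebibliography}
\end{document}
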